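# On the sharp number of electrodes for uniqueness and convex reformulation in the planar inverse Robin problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a piecewise constant Robin transmission coefficient from measurements on $m$ shunt electrodes. Brojatsch and Harrach obtained uniqueness and an equivalent convex program under a criterion that must be tested numerically, and left open whether it holds for sufficiently many electrodes. For smooth planar interfaces we replace this test by a geometric condition. Any $m$ electrode arcs define a harmonic measure $\mu$ on the interface, and both conclusions hold if every cell has measure at least $1/(2m-C)$. The constant $C$ does not depend on the number, positions or sizes of the electrodes.

For cells of equal length we show that this condition is also asymptotically necessary for the convex reformulation. For concentric circles and large $m$, uniqueness holds for $n\le 2m-1$ cells and can fail for $n=2m$. In this geometry we also determine the Lipschitz stability constant up to a power of $n$.

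## 1. Introduction

Corrosion on a known interior surface can be modelled by a Robin transmission coefficient, which is to be recovered from currents and voltages at electrodes on the outer boundary. We ask how many electrodes are needed when the coefficient has $n$ unknown values.

Our starting point is the work of Brojatsch and Harrach [4]. They give two finite tests on derivatives of the forward map. The first implies uniqueness and Lipschitz stability. The second implies that the coefficient minimizes a linear cost under a convex semidefinite constraint. It is left open in [4] whether sufficiently many electrodes always pass these tests, and the dependence of $m$ on $n$ is explored only numerically.

We determine this dependence in two dimensions. The convex reformulation needs asymptotically half an electrode per cell, when the electrodes are distributed over the cells by harmonic measure. We prove sufficiency up to an additive constant and, for cells of equal length, necessity up to a term of lower order. We also show that the tests of [4] are eventually passed by every arrangement of electrodes, but that the second is never passed with fewer than $n$ electrodes. In the geometry of the experiments in [4], $n/2+O(1)$ electrodes suffice.

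For continuum data, uniqueness and Lipschitz stability were proved by Harrach and Meftahi [10]. The convex program and the underlying converse monotonicity argument are due to Harrach [7], following [6]; see [8] for the Calderón problem. Zhu, Zhong and Harrach [15] recently proved convex recovery of inclusion conductivities from sufficiently fine electrode arrays, without a bound in terms of $n$. Like them, we work with directions that do not increase the cost. Dual variables for such programs are also used in [9].

For the Calderón problem, Alberti, Aroua, Felisi and Santacesaria [1] show that Lipschitz stability is retained by quasi-uniform arrays whose size is polylogarithmic in the full-data stability constant. Almost sure uniqueness from $2n+1$ random scalar measurements is proved in [2]. Neither result concerns the convex reformulation. Exponential growth of the stability constant for a boundary Robin coefficient was shown by Sincich [14].

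Several of our tools are classical. Dividing a mixed boundary value problem by a square root is the Keldysh–Sedov device [13]; see [3] for the behaviour of potentials at electrode edges. Conformal maps and trigonometric polynomials were used to compare electrode and continuum data by Garde and Hyvönen [5]. Lemma 5 is a variant of Ingham's inequality [11] and uses his cosine window. Theorem 2 is analogous to Landau's density conditions [12], although its proof rests on the nonlinearity of the forward map.

## 2. Main results

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. Let $\Gamma\subset\Omega$ be a $C^\infty$ Jordan curve with interior $\Omega_1$, and put $\Omega_2=\Omega\setminus\overline{\Omega_1}$. The conductivity $\sigma$ equals a constant $\sigma_i>0$ on $\Omega_i$. The electrodes $\mathcal E_1,\dots,\mathcal E_m\subset\partial\Omega$ are disjoint closed arcs of positive length. The interface is divided into arcs $\Gamma_1,\dots,\Gamma_n$ of positive length, called cells, and $m,n\ge2$. We identify vectors in $\mathbb R^n$ with step functions on $\Gamma$.

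Let $H^1_\square$ consist of the functions in $H^1(\Omega)$ that are constant on each electrode. For $\gamma\in(0,\infty)^n$ and currents $I\in\mathbb R^m$, the potential $u=u^I_\gamma\in H^1_\square$ of the shunt model solves

$$\int_\Omega\sigma\nabla u\cdot\nabla v\,dx+\int_\Gamma\gamma uv\,ds=\sum_{k=1}^m I_k\,v|_{\mathcal E_k}\qquad\text{for all }v\in H^1_\square. \tag{1}$$

The measurements form the symmetric matrix $\mathcal F(\gamma)$ given by $\mathcal F(\gamma)I=(u^I_\gamma|_{\mathcal E_k})_k$. For bounds $0<a<b$, positive weights $c\in\mathbb R^n$ and a symmetric matrix $Y$, consider the convex program

$$\text{minimize } c\cdot\gamma\quad\text{subject to}\quad\gamma\in[a,b]^n,\ \ \mathcal F(\gamma)\preceq Y, \tag{2}$$

where $\preceq$ is the Loewner order. We call (2) *exact* if every $\hat\gamma\in[a,b]^n$ is the unique minimizer for $Y=\mathcal F(\hat\gamma)$. The program of [4] has equal weights.

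Map $\Omega_2$ conformally onto an annulus $r<|z|<1$, with $\Gamma$ corresponding to $z=re^{i\theta}$. Let $e^{i\theta_1},\dots,e^{i\theta_{2m}}$ be the images of the electrode endpoints, and define

$$d\mu=\frac1{2m}\sum_{l=1}^{2m}Q(\theta-\theta_l)\,\frac{d\theta}{2\pi},\qquad Q(\theta)=\sum_{k\in\mathbb Z}\frac{e^{ik\theta}}{\cosh(k\log r)},\qquad n_*=\frac1{\min_j\mu(\Gamma_j)}.$$

Here $Q>0$ is the Poisson kernel of $\Gamma$, seen from the outer boundary when that boundary is insulated. Thus $\mu$ is a probability measure, the average of the harmonic measures of the electrode endpoints. We have $n_*\ge n$, with equality for cells of equal $\mu$-measure.

Unless stated otherwise, constants $C,C_0,\dots$ depend only on $\Omega,\Gamma,\sigma$ and on parameters shown as subscripts. In particular, they do not depend on the electrodes or the cells. We put $\beta=1+b$.

**Theorem 1.** *There is a constant $C_0$ with the following property. Suppose that*

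$$2m\ge n_*+C_0\beta^2. \tag{3}$$

*Let $c=(|\Gamma_j|)_j$ or $c=(\mu(\Gamma_j))_j$, and put $\lambda=\lambda_{\min}(-\mathcal F'(b\mathbb 1)\mathbb 1)/(C_0m)$. Then $\lambda>0$ and:*

*(a) For all $\gamma,\tilde\gamma\in[a,b]^n$ and $d\in\mathbb R^n$,*
$$\|\mathcal F'(\gamma)d\|_2\ge\lambda\|d\|_{L^2(\Gamma)},\qquad\|\mathcal F(\gamma)-\mathcal F(\tilde\gamma)\|_2\ge\lambda\|\gamma-\tilde\gamma\|_{L^2(\Gamma)}.$$

*(b) The program (2) is exact.*

*(c) If $\hat\gamma\in[a,b]^n$ and $Y^\delta$ is symmetric with $\|Y^\delta-\mathcal F(\hat\gamma)\|_2\le\delta$, then (2) with $Y=Y^\delta+\delta\,\mathrm{Id}$ has a minimizer. Every minimizer $\gamma^\delta$ satisfies $\|\gamma^\delta-\hat\gamma\|_{L^2(\Gamma)}\le2\delta/\lambda$.*

Since $Q$ is positive, $n_*\le C/\min_j|\Gamma_j|$. For cells of equal length, therefore, *any* $m\ge C(n+\beta^2)$ electrodes make the program of [4] exact, however small or clustered they are.

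The factor $2$ in (3) cannot be improved.

**Theorem 2.** *Suppose that (2) is exact for weights with $\sum_jc_j=1$, and put $c_{\min}=\min_jc_j$. With constants that also depend on $a$ and $b$:*

*(a) $2m\ge n-C_\varepsilon c_{\min}^{-\varepsilon}$ for every $\varepsilon>0$. For equal weights this reads $2m\ge n-C_\varepsilon n^\varepsilon$.*

*(b) If the cells have equal length and the weights are equal, then $2m\ge n_*-Cn^{3/4}$.*

For concentric circles we can say more.

**Theorem 3.** *Let $\Omega$ be the unit disc, $\Gamma=\{|z|=r\}$ and $\mathcal E_k=\{e^{i\theta}:|\theta-2\pi k/m|\le\alpha/m\}$ with $0<\alpha<\pi$. Let the cells have equal length and let the weights be equal. With constants that also depend on $\alpha,a,b$, the following holds for $m\ge C$.*

*(a) $\mathcal F$ is injective on $[a,b]^n$ for every $n\le2m-1$. It is not injective if $n=2m$ and the cells end at the angles $\pi j/m$.*

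*(b) For $n\le2m-1$, the best constant $\lambda_{\rm opt}$ in the second inequality of Theorem 1(a) satisfies*
$$C^{-1}m\,n^{-3}\,r^{n/2}\le\lambda_{\rm opt}\le C\,m\,n^{1/2}\,r^{n/2}.$$

*(c) For $n\le2m-C$, the program (2) is exact, and Theorem 1(c) holds with $\lambda=C^{-1}m\,n^{-3}r^{n/2}$.*

To compare these results with [4], let $\chi_j$ be the indicator of $\Gamma_j$ and $\chi_j'=\mathbb 1-\chi_j$. The tests of [4] require $\mathcal F'(z_{j,k})d^{(j)}\npreceq0$ for all $j$ and finitely many $k=2,3,\dots$, where

$$z_{j,k}=\frac a2\chi_j'+\Big(a+\frac{ka}{4\varkappa}\Big)\chi_j,\qquad d^{(j)}=\frac{2b-a}{a}\varkappa\chi_j'-\frac12\chi_j.$$

One takes $\varkappa=1$ for uniqueness and $\varkappa=n-1$ for the convex reformulation.

**Proposition 1.** *Fix the cells and the bounds $a,b$. There is $m_1$ such that every arrangement of $m\ge m_1$ electrodes passes both tests. No arrangement of $m<n$ electrodes passes the test with $\varkappa=n-1$.*

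We use the following known properties of $\mathcal F$.

**Lemma 1.** *The map $\mathcal F$ is smooth, and*

$$\tilde I^T(\mathcal F'(\gamma)d)I=-\int_\Gamma d\,u_\gamma^Iu_\gamma^{\tilde I}\,ds,\qquad\mathcal F(\tilde\gamma)-\mathcal F(\gamma)\succeq\mathcal F'(\gamma)(\tilde\gamma-\gamma), \tag{4}$$

$$\tilde I^T(\mathcal F(\gamma)-\mathcal F(\tilde\gamma))I=\int_\Gamma(\tilde\gamma-\gamma)\,u^I_\gamma u^{\tilde I}_{\tilde\gamma}\,ds. \tag{5}$$

*Proof.* For (4) see [4, Lemma 1]. For (5), test the equation for each potential with the other potential and subtract. ∎

### 2.1. Reduction to the interface

Parametrize $\Gamma$ by $t\in\mathbb R/2\pi\mathbb Z$ with $dt=2\pi\,d\mu$. The origin of $t$ is chosen in Lemma 3. The derivative $dt/d\theta$ is an average of translates of $Q$. It is therefore bounded below, and bounded with all its derivatives, uniformly in the electrodes. The same holds for $J=ds/d\mu$.

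We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Put $e_k=e^{ikt}$, $\hat f(k)=\langle f,e_k\rangle$ and $|D|e_k=|k|e_k$. Real spaces and operators are complexified when needed. The Frobenius and Hilbert–Schmidt norms are denoted by $\|\cdot\|_F$.

For $f\in H^{1/2}(\Gamma)$, let $Ef$ minimize $\int_\Omega\sigma|\nabla v|^2$ over all $v\in H^1_\square$ with $v|_\Gamma=f$. This extension does not depend on $\sigma_1,\sigma_2$. Define $\Lambda$, $A_\gamma$ and $L$ by

$$\langle\Lambda f,g\rangle=\int_\Omega\sigma\nabla Ef\cdot\nabla Eg\,dx,\qquad A_\gamma=\Lambda+\gamma J,\qquad\langle LI,f\rangle=\sum_kI_k\,(Ef)|_{\mathcal E_k}.$$

The operator $A_\gamma$ is coercive on $H^{1/2}(\Gamma)$. Testing (1) with $Ef$ shows that the trace of the potential, again written $u_\gamma^I$, is determined by

$$A_\gamma u^I_\gamma=LI. \tag{6}$$

The space $G=L(\mathbb R^m)$ does not depend on $\gamma$.

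**Lemma 2.** *The map $L$ is injective and $G\subset C^\infty(\Gamma)$. Moreover, $\Lambda=\kappa|D|+K$, where $\kappa=2\pi(\sigma_1+\sigma_2)$ and*

$$|\langle Ke_k,e_l\rangle|\le C_q(1+|k-l|)^{-q}\qquad\text{for all }q. \tag{7}$$

*In particular, $K$ is bounded on $L^2(\mu)$.*

*Proof.* Let $y$ solve (1) within the subspace of $H^1_\square$ of functions vanishing on $\overline{\Omega_1}$. Then $y$ is orthogonal in energy to every $Ef$. Green's formula gives $LI=\sigma_2J\partial_\nu y$, with $\nu$ pointing into $\Omega_2$, and this function is smooth. If it vanishes, then $y=0$ by unique continuation, and so $I=0$.

Let $f_k$ be the Fourier coefficients of $f$ in $\theta$. The Dirichlet integral of $Ef$ over $\Omega_2$ lies between those of the harmonic extensions with zero Neumann and with zero Dirichlet data on $\partial\Omega$. By separation of variables, both have the form
$$2\pi\sum_k\big(|k|+O((1+|k|)r^{2|k|})\big)|f_k|^2.$$
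Hence the integral differs from $2\pi\sum|k||f_k|^2$ by a quadratic form bounded by $C_q\|f\|_{H^{-q}}^2$. By polarization, this form satisfies (7). The Dirichlet integral over $\Omega_1$ is given exactly by the same principal term, in the boundary parameter of a Riemann map.

It remains to change these parameters to $t$. By Douglas' formula,
$$2\pi\sum_k|k||f_k|^2=\frac1{2\pi}\iint\frac{|f(\theta)-f(\theta')|^2}{|e^{i\theta}-e^{i\theta'}|^2}\,d\theta\,d\theta'.$$
A smooth substitution $\theta=h(t)$ changes the kernel by the smooth function
$$\partial_t\partial_{t'}\log\frac{|e^{ih(t)}-e^{ih(t')}|}{|e^{it}-e^{it'}|}.$$
This adds a smooth multiplier and an operator with smooth kernel, both with uniform bounds. Both satisfy (7). ∎

### 2.2. The frequencies reached by the electrodes

Let $P_M$ be the orthogonal projection onto the frequencies $|k|<M/2$, and $P_X$ the orthogonal projection onto a subspace $X$. We say that $X\subset G$ has *bandwidth* $M$ if

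$$\|(P_X-P_M)e_k\|\le C_q\big(1+\big||k|-M/2\big|\big)^{-q}\qquad\text{for all }k,q, \tag{8}$$

with constants subject to our convention. The operator $\Delta=P_X-P_M$ is self-adjoint. Its entry $\Delta_{kl}$ is therefore bounded by the geometric mean of the bounds (8) for $k$ and $l$, and

$$\sum_{k,l}\big(1+\big||k|-M/2\big|\big)|\Delta_{kl}|\le C. \tag{9}$$

In particular, $\||D|P_X\|\le CM$.

The next lemma says that, in the coordinate $t$, all arrangements of $m$ electrodes look alike.

**Lemma 3.** *The space $G$ has bandwidth $m$.*

*Proof.* Let $W$ consist of the smooth real functions orthogonal to $G$. It is dense in $G^\perp$, and a smooth $w$ belongs to $W$ exactly when $Ew$ vanishes on all electrodes. By conformal invariance we may work in the annulus. The arcs between electrodes are called gaps.

*Step 1: a square root.* Let $\mathcal G$ be the Green function of the doubled annulus $r<|z|<1/r$, with singularity $-\log|z-\zeta|$. Put
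$$\Psi=\frac12\sum_{l=1}^{2m}\mathcal G(\cdot,e^{i\theta_l}),\qquad S=\exp(-\Psi-i\Psi^*),$$
where $\Psi^*$ is a harmonic conjugate of $\Psi$ in $r<|z|<1$. Near an endpoint $\zeta$, $S$ is $(z-\zeta)^{1/2}$ times a nonvanishing holomorphic function.

By reflection symmetry, the normal derivative of $\Psi$ vanishes on the unit circle away from the endpoints. So $\arg S$ is constant on each electrode and each gap, and it jumps by $-\pi/2$ at each endpoint. We normalize $S$ to be real on the gaps and imaginary on the electrodes. A turn around the annulus multiplies $S$ by $(-1)^m$.

On $|z|=r$ we have $\Psi=0$ and, with $\rho=|z|$,
$$\partial_\theta\Psi^*=r\,\partial_\rho\Psi=\frac14\sum_lQ(\theta-\theta_l)=\frac m2\frac{dt}{d\theta}.$$
We choose the origin of $t$ so that $S=e^{-imt/2}$ on $\Gamma$.

*Step 2: a description of $W$.* Let $w\in W$. Then $Ew$ vanishes on the electrodes, has zero normal derivative on the gaps, and has zero flux through each electrode. Since the total flux is zero, $Ew=\operatorname{Re}f$ for a single-valued holomorphic $f$.

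A local square root maps a neighbourhood of an endpoint $\zeta$ to a quarter disc. Two reflections then give a harmonic function of finite energy in a punctured disc, whose singularity is removable. Hence $f(z)=f(\zeta)+O(|z-\zeta|^{1/2})$.

The function $\operatorname{Im}f$ is constant on each gap. These constants agree because the electrode fluxes vanish, and we take them to be zero. Then $f$ vanishes at all endpoints. So $g=f/S$ is bounded near the endpoints and real on the unit circle, and it extends by reflection to the doubled annulus. Its Laurent expansion gives, on $\Gamma$,

$$w=\operatorname{Re}\big(e^{-imt/2}g\big),\qquad g=\sum_{j\in\mathbb Z+m/2}a_je^{ij\theta},\qquad a_j=r^{2j}\,\overline{a_{-j}}. \tag{10}$$

Conversely, let $(a_j)$ be rapidly decreasing with this symmetry. Then $f=Sg$ is single-valued, has finite energy, is imaginary on the electrodes and is real on the gaps. So $\operatorname{Re}f$ satisfies the boundary and flux conditions above. Thus (10) describes $W$.

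*Step 3: low frequencies.* Put $\eta=\frac12\min Q$. Let $j,\tau\in\mathbb Z+m/2$ with $\tau>0$ and $j\le\eta\tau$. The derivative of the phase $j\theta-\tau t(\theta)$ has modulus at least $(|j|+\tau)/C$, and its higher derivatives are $O(\tau)$. Integration by parts gives

$$\Big|\int e^{i(j\theta-\tau t)}\,d\mu\Big|+\Big|\int e^{i(j\theta-\tau t)}\,d\theta\Big|\le C_q(1+|j|+\tau)^{-q}. \tag{11}$$

Let $f=e^{-imt/2}g$ be as in (10), and take $\tau=k+m/2>0$. We use (11) for $j\le\eta\tau$ and $|a_j|\le Cr^{2j}\|f\|$ for $j>\eta\tau$. This yields

$$|\hat f(k)|\le C_q(1+k+m/2)^{-q}\|f\|\qquad(k>-m/2).$$

In particular, $|\int f^2d\mu|=|\sum_k\hat f(k)\hat f(-k)|\le Cm^{-1}\|f\|^2$. Since $2\|w\|^2=\|f\|^2+\operatorname{Re}\int f^2d\mu$, we get $\|f\|\le2\|w\|$ for $m\ge C$. Therefore
$$|\hat w(k)|\le C_q(1+m/2-|k|)^{-q}\|w\|\qquad(w\in W,\ |k|<m/2).$$
By duality this is (8) for $|k|<m/2$. For bounded $m$, that part of (8) is trivial.

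*Step 4: high frequencies.* Let $k=-m/2-\tau$ with $\tau>0$, and let $|\xi|=1$. Expand $\xi e^{-i\tau t}=\sum_jb_je^{-ij\theta}$ and put
$$g=\sum_{j>\eta\tau}\big(b_je^{-ij\theta}+r^{2j}\,\overline{b_j}\,e^{ij\theta}\big).$$
This function is admissible in (10), and $\|g-\xi e^{-i\tau t}\|\le C_q(1+\tau)^{-q}$ by (11). So $\operatorname{Re}(\xi e_k)$ lies within this distance of $W$. Taking $\xi=1$ and $\xi=i$ proves (8) for $|k|>m/2$. The case $|k|=m/2$ is trivial. ∎

### 2.3. A sufficient number of electrodes

We first show that the potentials are close to $G$, whatever the coefficient.

**Lemma 4.** *Let $X\subset G$ have bandwidth $M\ge C_1\beta^2$, with $C_1\ge1$ sufficiently large, and let $\gamma\in(0,b]^n$. There is a linear map $R_\gamma:X\to H^1(\Gamma)$ such that $A_\gamma(p+R_\gamma p)\in X$ and*

$$\|R_\gamma p\|\le\frac{C\beta}M\|p\|,\qquad\|R_\gamma p\|_\infty\le\frac{C\beta}{\sqrt M}\|p\|,\qquad\|A_\gamma(p+R_\gamma p)\|\le CM\|p\|.$$

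*Proof.* Write $A=A_\gamma$. By the Lax–Milgram lemma there is a unique $w=R_\gamma p\in X^\perp\cap H^{1/2}$ such that $A(p+w)$ annihilates $X^\perp\cap H^{1/2}$. Then $A(p+w)\in X$, so $w\in H^1$ by Lemma 2. Moreover,
$$Aw=-[A,P_X](p+w),\qquad\langle Aw,w\rangle=-\langle[A,P_X]p,w\rangle.$$
The commutator $[|D|,P_X]=[|D|-M/2,\Delta]$ is bounded by (9). Hence $\|[A,P_X]\|\le C\beta$.

Since $P_Mw=-\Delta w$, (9) also gives
$$\langle(|D|-M/2)w,w\rangle\ge\langle(|D|-M/2)P_Mw,w\rangle\ge-C\|w\|^2.$$
Thus $\langle Aw,w\rangle\ge\frac14\kappa M\|w\|^2$, which proves the first estimate. It follows that $\|Aw\|\le C\beta\|p\|$ and $\|w\|_{H^1}\le C\beta\|p\|$. The other two estimates follow from $\|w\|_\infty^2\le C\|w\|\|w\|_{H^1}$ and $\|Ap\|\le CM\|p\|$. ∎

Fix a real orthonormal basis $(p_i)$ of $X$. By (6), each $u_i=p_i+R_\gamma p_i$ equals $u_\gamma^{I_i}$ for a current vector $I_i$. The norm of the functional $p\mapsto(R_\gamma p)(x)$ is controlled by Lemma 4, so

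$$\sum_i(R_\gamma p_i)(x)^2\le C\beta^2/M\qquad\text{for all }x\in\Gamma. \tag{12}$$

Let $\tilde u_k$ be the corresponding potentials for $\tilde\gamma\in(0,b]^n$, and put $T_{ik}=\int_\Gamma d\,u_i\tilde u_k\,ds$. With $v=dJ$ we have
$$T_{ik}=\langle vp_i,p_k\rangle+\langle vR_\gamma p_i,\tilde u_k\rangle+\langle p_i,vR_{\tilde\gamma}p_k\rangle.$$
The map $p_k\mapsto\tilde u_k$ is bounded, so (12) yields

$$\|T\|_F\ge\|P_XvP_X\|_F-C\beta M^{-1/2}\|d\|. \tag{13}$$

The next inequality will bound the main term from below.

**Lemma 5.** *Let $\nu=n_*/2$ and $N>\nu$. Every $d\in\mathbb R^n$ satisfies*
$$\sum_l(N-|l|)_+|\hat d(l)|^2\ge\tfrac1{13}(N-\nu)\|d\|^2.$$

*Proof.* Denote the left side by $\Sigma$. Let $h(t)=\pi\nu\cos\nu t$ for $|t|\le\pi/(2\nu)$, and $h=0$ elsewhere. Then $\int h\,d\mu=1$ and $|l\hat h(l)|\le\int|h'|\,d\mu=\nu$. Let $H=h*d$, the convolution being taken with respect to $\mu$.

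The jumps $a_j$ of $d$ occur at points at least $\pi/\nu$ apart. So $H'$ is a sum of multiples of non-overlapping translates of $h$, and
$$\|H'\|^2=\frac\nu{16}\sum_ja_j^2,\qquad\|H''\|=\nu\|H'\|.$$
Parseval's identity now gives
$$(N^2-\nu^2)\|H'\|^2=\sum_l(N^2-l^2)|l\hat h(l)|^2|\hat d(l)|^2\le2N\nu^2\Sigma.$$
Hence $(N-\nu)\nu^{-2}\|H'\|^2\le2\Sigma$.

Within distance $\pi/(2\nu)$ of the $j$-th jump we have $|d-H|\le|a_j|/2$, and elsewhere $d=H$. Thus $\|d-H\|^2\le2\nu^{-2}\|H'\|^2$, and
$$\sum_{|l|>\nu}|\hat d(l)|^2\le2\|d-H\|^2+2\nu^{-2}\|H'\|^2\le\frac{12\,\Sigma}{N-\nu}.$$
The frequencies $|l|\le\nu$ contribute at most $\Sigma/(N-\nu)$. ∎

We can now prove a converse monotonicity estimate. The tests of [4] ask for one localized potential per cell. We use all the potentials $u_i$ together.

**Lemma 6.** *Let $X\subset G$ have bandwidth $M$ with $2M\ge n_*+C_2\beta^2$, where $C_2$ is sufficiently large. Let $\gamma\in(0,b]^n$, let $c$ be as in Theorem 1, and let $\varepsilon\ge0$. Then*
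$$c\cdot d\le0\ \text{ and }\ \mathcal F'(\gamma)d\preceq\varepsilon\,\mathrm{Id}\qquad\text{imply}\qquad\|d\|\le C\varepsilon\sum_i|I_i|^2.$$

*Proof.* Put $v=dJ$, $T_{ik}=\int_\Gamma d\,u_iu_k\,ds$ and $B_{ik}=I_i\cdot I_k$. By (4), $T+\varepsilon B\succeq0$. Let $N$ be the rank of $P_M$, so that $|N-M|\le1$.

*Lower bound for $T$.* Write
$$[v]^2=\sum_l(N-|l|)_+|\hat v(l)|^2=\|P_MvP_M\|_F^2.$$
We have $[e_kv]\le[v]+|k|^{1/2}\|v\|$. Expanding $1/J$ in its Fourier series therefore gives $[d]\le C([v]+\|v\|)$. By (9),
$$\|P_XvP_X-P_MvP_M\|_F\le2\|v\Delta\|_F\le C\|v\|.$$
Together with (13) and Lemma 5, this shows that

$$\|T\|_F\ge\big(C^{-1}(2M-n_*-2)^{1/2}-C\big)\|d\|. \tag{14}$$

*Upper bound for $T$.* We have $c\cdot d=\int_\Gamma d\,\varphi\,ds$ with $\varphi=1$ or $\varphi=1/J$. The matrix $Z_{ik}=\langle\varphi p_i,p_k\rangle$ satisfies $C^{-1}\mathrm{Id}\preceq Z\preceq C\,\mathrm{Id}$.

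By (9), the kernel $k_x=\sum_ip_i(x)p_i$ of $P_X$ differs from the Dirichlet kernel of $P_M$ by a function whose Fourier coefficients have $\ell^1$-norm at most $C$. Since $\sum_l(1+|l|)|\hat\varphi(l)|\le C$, we obtain
$$\sum_{i,k}Z_{ik}p_i(x)p_k(x)=\langle\varphi k_x,k_x\rangle=\sum_l(N-|l|)_+\hat\varphi(l)e_l(x)+O(1)=M\varphi(x)+O(1).$$
In particular, $\sum_ip_i(x)^2\le CM$. By (12) and the Cauchy–Schwarz inequality,
$$\sum_{i,k}Z_{ik}u_i(x)u_k(x)=M\varphi(x)+O(\beta)$$
uniformly in $x$. Hence $\operatorname{tr}(ZT)\le M\,c\cdot d+C\beta\|d\|\le C\beta\|d\|$.

The Frobenius norm of a positive semidefinite matrix is at most its trace. Therefore
$$\|T\|_F\le C\operatorname{tr}\big(Z(T+\varepsilon B)\big)+\varepsilon\operatorname{tr}B\le C\beta\|d\|+C\varepsilon\operatorname{tr}B.$$
For large $C_2$, the term $C\beta\|d\|$ is absorbed by (14). ∎

*Proof of Theorem 1.* Take $X=G$ and $M=m$, and let $\lambda_0=\lambda_{\min}(-\mathcal F'(b\mathbb 1)\mathbb 1)$. This number is positive by (4), (6) and the injectivity of $L$. From
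$$u^I_{b\mathbb 1}=u_\gamma^I-A_{b\mathbb 1}^{-1}\big((b-\gamma)Ju^I_\gamma\big)$$
and $A_{b\mathbb 1}\ge bJ$ we get
$$\lambda_0|I|^2\le\|u^I_{b\mathbb 1}\|^2_{L^2(\Gamma)}\le4\|u^I_\gamma\|^2_{L^2(\Gamma)}.$$
So $\sum_i|I_i|^2\le Cm/\lambda_0$. For large $C_0$, Lemma 6 shows that for all $\gamma\in[a,b]^n$ and $\varepsilon\ge0$,

$$c\cdot d\le0,\quad\mathcal F'(\gamma)d\preceq\varepsilon\,\mathrm{Id}\qquad\Longrightarrow\qquad\lambda\|d\|_{L^2(\Gamma)}\le\varepsilon. \tag{15}$$

Applying (15) to $d$ or $-d$ gives the first inequality in (a). For the second, order $\gamma,\tilde\gamma$ so that $c\cdot(\tilde\gamma-\gamma)\le0$ and use (4).

In (c), the feasible set is compact and contains $\hat\gamma$, so a minimizer $\gamma^\delta$ exists. The difference $d=\gamma^\delta-\hat\gamma$ satisfies $c\cdot d\le0$ and
$$\mathcal F'(\hat\gamma)d\preceq\mathcal F(\gamma^\delta)-\mathcal F(\hat\gamma)\preceq2\delta\,\mathrm{Id}.$$
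Now (15) gives (c), and the case $\delta=0$ is (b). ∎

### 2.4. A necessary number of electrodes

In this subsection constants may depend on $a$ and $b$. An oscillation of frequency above $m$ is almost invisible to first order, but it increases $\mathcal F$ to second order. The next lemma turns this into an obstruction to exactness.

**Lemma 7.** *Under the assumptions of Theorem 2, let $\|d\|_\infty=1$, $c\cdot d=0$ and $N\ge1$. Then, for all $q$,*
$$\frac{c_{\min}^3}m\le C_qN^{-q}+C\sum_{|l|\le m+2N}|\widehat{dJ}(l)|.$$

*Proof.* Denote the right side by $\mathcal R$. Put $\gamma_0=(a+b)/2$, $\eta=(b-a)/4$, $\hat\gamma=\gamma_0\mathbb 1+\eta d$ and $A_0=A_{\gamma_0\mathbb 1}$.

*Step 1: bounds for potentials.* Let $\gamma\in[a,b]^n$ and $A_\gamma u=g\in G$. Then $\|g\|^2=\langle u,A_\gamma g\rangle\le Cm\|u\|\|g\|$. Hence

$$\|g\|+\|u\|_{H^1}\le Cm\|u\|,\qquad\|u\|_\infty^2\le Cm\|u\|^2. \tag{16}$$

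Now let $\gamma=\gamma_0\mathbb 1$, so that $u$ is smooth. Put $\omega(l)=(1+(|l|-m/2)_+)^q$ and $\|f\|_\omega=\|\omega\hat f\|_{\ell^2}$. Lemma 3 gives $\|g\|_\omega\le C_q\|g\|$. The operator $K+\gamma_0J$ satisfies (7), and $\omega(l)\le(1+|k-l|)^q\omega(k)$, so this operator is bounded for $\|\cdot\|_\omega$. Using $\kappa|D|u=g-(K+\gamma_0J)u$ on the frequencies $|l|>m/2+N_0$, we find
$$\|u\|_\omega\le(1+N_0)^q\|u\|+\frac{C_q}{m+N_0}\big(m\|u\|+\|u\|_\omega\big).$$
Choosing $N_0$ large in terms of $q$ gives $\|u\|_\omega\le C_q\|u\|$. Thus $u$ is within $C_qN^{-q}\|u\|$ of its Fourier truncation to $|l|\le m/2+N$. The square of this truncation has degree at most $m+2N$ and coefficients bounded by $\|u\|^2$. Therefore

$$\Big|\int_\Gamma d\,u^2\,ds\Big|\le\mathcal R\,\|u\|^2. \tag{17}$$

*Step 2: the multiplier.* Consider (2) with $Y=\mathcal F(\hat\gamma)$. By (4),
$$Y-\mathcal F(b\mathbb 1)\succeq-\eta\mathcal F'(b\mathbb 1)\mathbb 1\succ0,$$
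so Slater's condition holds. Hence there is $Z=\sum_iI_iI_i^T\succeq0$ such that $\hat\gamma$ minimizes $c\cdot\gamma+\operatorname{tr}(Z\mathcal F(\gamma))$ over $[a,b]^n$. As $\hat\gamma$ is an interior point, the potentials $u_i=u^{I_i}_{\hat\gamma}$ satisfy

$$\sum_i\int_{\Gamma_j}u_i^2\,ds=c_j\qquad\text{for all }j. \tag{18}$$

The potentials for $\gamma_0\mathbb 1$ and the same currents are $u_i+y_i$, where $A_0y_i=\eta dJu_i$. We have $\|y_i\|\le C\|u_i\|$. Since $A_0+\eta dJ=A_{\hat\gamma}\ge0$,
$$\eta\int_\Gamma d\,(u_i+y_i)^2ds\ge\eta\int_\Gamma d\,u_i^2\,ds+\langle A_0y_i,y_i\rangle.$$
We sum over $i$ and use (17), (18) and $c\cdot d=0$. This gives

$$\sum_i\langle A_0y_i,y_i\rangle\le C\mathcal R. \tag{19}$$

*Step 3: a lower bound for the same sum.* Choose $j$ with $|d_j|=1$. By (16) and (18), $\sum_iu_i^2\le Cm$ pointwise. Put $\phi=\min\{1,\operatorname{dist}(\cdot,\Gamma\setminus\Gamma_j)/h\}$, with distance measured along $\Gamma$. If $h$ is a sufficiently small constant times $c_{\min}/m$, then $\sum_i\int\phi u_i^2ds\ge c_{\min}/2$. Also, by (16),
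$$\sum_i\langle A_0(\phi u_i),\phi u_i\rangle\le C\sum_i\|\phi u_i\|\,\|\phi u_i\|_{H^1}\le Cm/c_{\min}.$$
The Cauchy–Schwarz inequality and (19) give
$$\frac{\eta c_{\min}}2\le\Big|\sum_i\langle A_0y_i,\phi u_i\rangle\Big|\le C\Big(\frac{\mathcal Rm}{c_{\min}}\Big)^{1/2},$$
which is the assertion. ∎

*Proof of Theorem 2.* (a) Let $N$ be the largest integer with $2(m+2N)+2<n$, so that $n\le2m+4N+6$. We may assume $N\ge1$. The conditions $c\cdot d=0$ and $\widehat{dJ}(l)=0$ for $|l|\le m+2N$ are fewer than $n$ real linear equations, so they have a nonzero solution. Since $m\le n\le1/c_{\min}$, Lemma 7 gives $N^q\le C_qc_{\min}^{-4}$. Take $q\ge4/\varepsilon$.

(b) Here $n\le n_*\le Cn$, so we may assume that $n$ is large. Suppose that $2m<n_*-C_3n^{3/4}$, and put $N=n^{3/4}$ and $h=|\Gamma|/n$. Measure arc length $s$ from an endpoint of a cell of least $\mu$-measure, and label the cells by their midpoints $s_j=(j+\frac12)h$.

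Let $\vartheta\in C_c^\infty(-1,1)$ be even, with $0\le\vartheta\le1$ and $\vartheta=1$ near $0$. Put $d_j=(-1)^j\vartheta(n^{1/4}s_j)$. Then $\|d\|_\infty=1$, and $\sum_jd_j=0$ by the symmetry $j\mapsto-1-j$. Poisson summation gives
$$|\widehat{dJ}(l)|\le\sup_{|x|\le h/2}\ \sum_{k\text{ odd}}\Big|\int\vartheta(n^{1/4}s)\,e^{i(k\pi s/h-l\,t(s+x))}\,ds\Big|.$$

At some point of the chosen cell, $dt/ds=2\pi/(n_*h)$. So $dt/ds\le2\pi(1+Cn^{-1/4})/(n_*h)$ on the support of the integrand. If $C_3$ is large and $|l|\le m+2N$, it follows that
$$|l|\,\frac{dt}{ds}\le\frac\pi h\,(1-n^{-1/4}).$$
In the variable $n^{1/4}s$, the derivative of the phase therefore has modulus at least $|k|n^{1/2}/C$, and its higher derivatives are $O(n^{1/2})$. Integration by parts yields $|\widehat{dJ}(l)|\le C_qn^{-q}$ for all $q$. The left side in Lemma 7 is at least $n^{-4}/C$, which is a contradiction for large $n$. ∎

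### 2.5. Comparison with the finite tests

*Proof of Proposition 1.* Fix a smooth $f\ne0$ supported in $\Gamma_j$. Lemma 3 gives $\|f-P_Gf\|=O(1/m)$, uniformly in the electrodes. Apply Lemma 4 with $b$ replaced by the largest entry of $z_{j,k}$. It provides a potential $u=u^I_{z_{j,k}}$ with $\|u-f\|=O(1/m)$. Hence
$$I^T\big(\mathcal F'(z_{j,k})d^{(j)}\big)I=\frac12\int_\Gamma f^2ds+O(1/m),$$
which is positive for large $m$. There are only finitely many pairs $(j,k)$, so the first assertion follows.

Now suppose that the test with $\varkappa=n-1$ is passed. For $x=a\mathbb 1$ we have $x-z_{j,2}=\frac a{2\varkappa}(\varkappa\chi_j'-\chi_j)$, and $\varkappa\chi_j'-\chi_j\le d^{(j)}$. As in [4], (4) gives
$$\mathcal F'(x)(\varkappa\chi_j'-\chi_j)\succeq\mathcal F'(z_{j,2})(\varkappa\chi_j'-\chi_j)\succeq\mathcal F'(z_{j,2})d^{(j)}.$$
So for each $j$ some potential $u=u_x^I$ satisfies $\int_{\Gamma_j}u^2ds>\frac{n-1}n\int_\Gamma u^2ds$. Let $P$ be the orthogonal projection in $L^2(\Gamma)$ onto the space of all $u^I_x$. Then $m=\sum_j\operatorname{tr}(P\chi_jP)>n-1$. ∎

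## 3. Results for concentric circles

We now prove Theorem 3. Constants may depend on $\alpha,a,b$, and $m$ is large.

In this geometry $dt/d\theta=1+O(r^m)$, so $n_*\le n+1$ for $n\le2m$. Rotation by $2\pi/m$ shifts $t$ by $2\pi/m$. For $I^{(p)}=m^{-1/2}(e^{2\pi ipk/m})_k$, the function $LI^{(p)}$ therefore has frequencies in $p+m\mathbb Z$. The normalized functions $g_p=LI^{(p)}/\|LI^{(p)}\|$, with $p$ taken modulo $m$, form an orthonormal basis of $G$.

### 3.1. Convex reformulation and error estimate

**Lemma 8.** *For $|p|\le m/2$ we have $\|LI^{(p)}\|\ge\sqrt m\,r^{|p|}/C$.*

*Proof.* For $p=0$, use $\langle LI^{(0)},1\rangle=\sqrt m$. By conjugation it remains to treat $1\le p\le m/2$. In the unit disc put
$$\Pi(z)=1-2z^m\cos\alpha+z^{2m},\qquad\Phi_p(z)=\int_0^z\Pi(\zeta)^{-1/2}\zeta^{p-1}d\zeta,\qquad v=\Phi_p+\overline{\Phi_{m-p}}.$$
The function $v$ is harmonic and has finite energy. On the unit circle, $H=z^{m/2}\Pi^{-1/2}$ satisfies $H^{-2}=2\cos m\theta-2\cos\alpha$. So $H$ is real on the electrodes and imaginary on the gaps. Moreover,
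$$\partial_\theta v=iz^{p-m/2}(H-\bar H),\qquad\partial_\rho v=z^{p-m/2}(H+\bar H).$$
Thus $v$ is constant on each electrode and has zero normal derivative on the gaps. By rotation symmetry its vector of electrode fluxes is $I=\tau\sqrt m\,I^{(p)}$, where $|\tau|\le2\int_{\mathcal E_m}|H|\,d\theta\le C/m$.

All $\theta$-frequencies of $v$ have modulus at least $p$. Green's formula gives
$$\langle LI,v\rangle=\int_\Omega|\nabla E(v|_\Gamma)|^2dx\ge\int_{\Omega_1}|\nabla v|^2dx\ge p\|v\|^2/C.$$
The $p$-th coefficient of $v$ on $\Gamma$ is $r^p/p$. Hence $\|LI\|\ge p\|v\|/C\ge r^p/C$, and the claim follows. ∎

Put $X_m=G$. For integers $M<m$, let $X_M$ consist of the real functions in the span of the $g_p$ with $|p|<M/2$. This space has bandwidth $M$. Indeed, $P_{X_M}e_k$ equals $P_Ge_k$ if $k$ is congruent modulo $m$ to such a $p$, and it is zero otherwise. In the first case either $|k|<M/2$, or $|k|>m-M/2$ and so $|k|-m/2\ge(|k|-M/2)/2$. Hence (8) follows from Lemma 3.

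By Lemmas 4 and 8, the currents associated with $X_M$ in Section 2.3 satisfy

$$\sum_i|I_i|^2\le CM^3r^{-M}/m. \tag{20}$$

If $n\le2m-C$, we can apply Lemma 6 to $X_M$ with $M=n/2+O(1)$. This gives (15) with $\lambda=C^{-1}mn^{-3}r^{n/2}$. As in the proof of Theorem 1, we obtain Theorem 3(c), and also the lower bound in Theorem 3(b) for these $n$.

### 3.2. The threshold for uniqueness

Let $2m-C<n\le2m-1$, so that $n\ge3m/2$. We claim that $v=dJ$ satisfies

$$\|P_GvP_G\|_F\ge\|d\|/C. \tag{21}$$

We first identify the $g_p$. By (10), the function $e^{-ij\theta}(e^{-imt/2}+r^{2j}e^{imt/2})$ and its conjugate are orthogonal to $G$ for every $j\in\mathbb Z+m/2$. We use this with $j=|m/2-p|$ and $\theta=t+\text{const}+O(r^m)$. By Lemma 3, the frequencies of $g_p$ other than $p$ and $p-m$ contribute $O(m^{-3})$. So for $0\le p<m$, up to a unimodular factor,
$$\|g_p-\phi_p\|\le Cm^{-3},\qquad\phi_p=x_pe_p-y_pe_{p-m},$$
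where $x_p,y_p>0$, $x_p^2+y_p^2=1$ and $y_p/x_p=r^{m-2p}$.

The cells are within $O(r^m)$ of $n$ intervals of equal length in $t$. Let $v_0$ take the values $2\pi rd_j$ on these intervals. Since $\|d\|_\infty\le C\sqrt n\|d\|$, the ratio $\|v-v_0\|/\|d\|$ is exponentially small. The matrix $V_{pp'}=\langle v_0\phi_{p'},\phi_p\rangle$ therefore satisfies
$$\|V\|_F\le\|P_GvP_G\|_F+o(1)\|d\|\qquad(m\to\infty).$$

For $|p|\le2m/5$, the function $\phi_{p\bmod m}$ is exponentially close to $\pm e_p$. Every $l$ with $|l|\le3m/4$ is a difference of two such indices. Hence

$$\Big(\sum_{|l|\le3m/4}|\hat v_0(l)|^2\Big)^{1/2}\le\|V\|_F+o(1)\|d\|. \tag{22}$$

For $1\le k<m/4$, take $p=\lceil m/2\rceil$ and $p'=p-k$. Then
$$V_{pp'}=(x_px_{p'}+y_py_{p'})\,\hat v_0(k)-y_px_{p'}\,\hat v_0(k-m)-x_py_{p'}\,\hat v_0(k+m).$$
Here $y_px_{p'}\ge\frac12$ and $x_py_{p'}=r^{2k}y_px_{p'}$. The sequence $|l\hat v_0(l)|$ is $n$-periodic, and $-m<m+k-n<0$. It follows that

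$$|\hat v_0(k-m)|\le2|V_{pp'}|+2|\hat v_0(k)|+r^2|\hat v_0(m+k-n)|. \tag{23}$$

Put $\Sigma^2=\sum_{|l|<m}|\hat v_0(l)|^2$. Since $v_0$ is real, (22) and (23) give
$$\Sigma\le C\|V\|_F+o(1)\|d\|+r^2\Sigma.$$
The same periodicity shows that $\sum_j|\hat v_0(l+jn)|^2\le\frac{\pi^2}4|\hat v_0(l)|^2$ for $|l|\le n/2$. As $n/2<m$, we get $\Sigma\ge\frac2\pi\|v_0\|$. This proves (21).

Now take $d=\tilde\gamma-\gamma$. By (21), (13), (5) and (20) with $M=m$,
$$\|\gamma-\tilde\gamma\|\le C\|T\|_F\le Cm^2r^{-m}\|\mathcal F(\gamma)-\mathcal F(\tilde\gamma)\|_2.$$
Since $m=n/2+O(1)$, this completes the lower bound in Theorem 3(b). In particular, $\mathcal F$ is injective for all $n\le2m-1$.

For $n=2m$ and cells ending at the angles $\pi j/m$, let $\gamma=(a,b,a,b,\dots)$ and $\tilde\gamma=(b,a,b,a,\dots)$. The matrix $\mathcal F(\gamma)$ is symmetric, and it is circulant because $\gamma$ is invariant under rotation by $2\pi/m$. The reflection $\theta\mapsto-\theta$ exchanges $\gamma$ and $\tilde\gamma$. With indices modulo $m$,
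$$\mathcal F(\tilde\gamma)_{jk}=\mathcal F(\gamma)_{-j,-k}=\mathcal F(\gamma)_{kj}=\mathcal F(\gamma)_{jk}.$$
This proves Theorem 3(a).

### 3.3. Sharpness of the stability constant

Let $\gamma_0=(a+b)/2$ and $u=u^I_{\gamma_0\mathbb 1}$, with electrode voltages $U$. Coercivity and $|\mathcal E_k|=2\alpha/m$ give
$$\|u\|^2_{L^2(\partial\Omega)}\le C\,I\cdot U\le C\sqrt m\,|I|\,\|u\|_{L^2(\partial\Omega)}.$$
Let $a_k(\rho)$ be the Fourier coefficients of $u$ in $\theta$ on $|z|=\rho$. Then $\sum_k|a_k(1)|^2\le Cm|I|^2$. The transmission condition reads $\sigma_2a_k'(r+)=(\sigma_1|k|/r+\gamma_0)a_k(r)$. Hence $|a_k(1)|\ge\cosh(k\log r)|a_k(r)|$, and so $|a_k(r)|\le2r^{|k|}|a_k(1)|$.

Take $d_j=\cos(2\pi\lfloor n/2\rfloor j/n)$. All $\theta$-frequencies of this step function have modulus at least $\lfloor n/2\rfloor$. By the Cauchy–Schwarz inequality,
$$\Big|\int_\Gamma d\,u^2ds\Big|\le C\|d\|\Big(\sum_{|k|+|k'|\ge\lfloor n/2\rfloor}r^{2|k|+2|k'|}\Big)^{1/2}\sum_k|a_k(1)|^2\le Cm\,n^{1/2}r^{n/2}\|d\|\,|I|^2.$$
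By (4), this bounds $\|\mathcal F'(\gamma_0\mathbb 1)d\|_2$. Taking difference quotients in the direction $d$ gives the upper bound for $\lambda_{\rm opt}$, and Theorem 3 is proved. ∎

## 4. Conclusion

In the plane, the number of electrodes needed for the convex reformulation is governed by the harmonic measure of the electrode endpoints. For cells of equal length, the program of [4] is exact when $2m\ge n_*+C$ and is not exact when $2m<n_*-Cn^{3/4}$. For concentric circles and large $m$, the first resolution at which uniqueness can fail is $n=2m$. Below it, the stability constant has the exponential rate $r^{n/2}$.

Our results are restricted to two dimensions, smooth interfaces, and connected electrodes and cells, and we have not computed the constants. The tests of [4] therefore remain useful in other geometries and for certifying a given small configuration. Theorem 2 concerns the convex program only, and does not rule out uniqueness for particular configurations with $n>2m$. We do not know the corresponding thresholds in three dimensions or with contact impedances.
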